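# Nonconvex Dual Decomposition with a Number of Multipliers Independent of the Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonconvex problems made of $N$ blocks coupled by $m$ additive inequality constraints. Each block has a cost that is bounded from below and contributes a vector in $[0,1]^m$ to the constraints. The ordinary dual of such a problem decomposes but leaves a gap, while the sharp augmented dual does not decompose. We show that the sharp augmented bound with penalty parameter $r$ is recovered to within $\epsilon r$ when each block is replaced by an upper envelope of $O(\epsilon^{-m(m+5)})$ concave elementary functions. Up to additive constants, these functions are the same for all blocks. Their number does not depend on $N$, and a number of order $\epsilon^{-m}$ can be necessary. We then determine when one function per block, taken from a prescribed finite-dimensional space of bounded Borel functions, can achieve the same accuracy for all $N$. Such spaces exist for every $\epsilon$ if and only if $m=1$, and our construction uses nowhere differentiable functions. For $m\ge2$, every such space is asymptotically no better than linear multipliers on some sequence of problems.

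**Key words:** Abstract convexity, augmented Lagrangian functions, separable problems, dual decomposition, Shapley–Folkman lemma, duality gap.

## 1 Introduction

Ordinary Lagrangian relaxation splits a separable problem into one subproblem for each block. Without convexity, it leaves a duality gap. Aubin and Ekeland [3] bounded this gap independently of the number of blocks, and their estimate was refined by Udell and Boyd [21] and by Bi and Tang [4]. The gap can vanish asymptotically under smoothness assumptions (Dey and Xu [8]). In general, however, it stays comparable to the nonconvexity of a few blocks.

Augmented Lagrangians remove the gap. Nedić, Ozdaglar, and Rubinov [15] proved this for a wide range of augmenting functions, by showing that a lower semicontinuous perturbation function satisfying a recession condition is abstract convex at the origin. Their elementary functions depend on very few parameters. However, they act on the sum of the contributions of all blocks, so the dual function no longer splits.

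One can instead support the perturbation function of each block separately. With arbitrary supporting functions this is exact, as in the general duality theory of Tind and Wolsey [20]. Exact decomposable duals for integer and two-stage programs are given by Cifuentes, Dey, and Xu [7] and by Zhang and Jiang [22]. Augmented Lagrangian cuts are used for individual stages by Ahmed, Cabral, and Freitas Paulo da Costa [1] and by Zhang and Sun [23]. The difficulty is that the errors of the blocks add up. Approximating each of $N$ blocks to accuracy $\epsilon/N$ takes a number of elementary functions that grows like a power of $N$. We ask whether this growth is necessary.

We answer the question for a fixed number $m$ of coupling constraints, assuming only that block costs are bounded from below and block contributions lie in $[0,1]^m$.

1. **Upper envelopes.** There are $O(\epsilon^{-m(m+5)})$ elementary functions, common to all blocks up to additive constants, that recover the sharp augmented bound with penalty $r$ to within $\epsilon r$ (Proposition 2). Polynomial dependence on $1/\epsilon$ is necessary for concave elementary functions (Proposition 3). When the block subproblems can be solved exactly, finding the functions takes $O(\log N)$ additional rounds of them (Proposition 7).

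2. **Linear spaces, one constraint.** For $m=1$, the same accuracy is reached with a single function per block, chosen from a fixed space of dimension $O(\epsilon^{-7})$ (Proposition 4). The resulting dual problem is concave.

3. **Linear spaces, impossibility.** For $m\ge2$, no fixed finite-dimensional space of bounded Borel functions improves on linear multipliers uniformly in $N$. The same is true for $m=1$ if the functions of the space are differentiable at a common interior point (Proposition 5).

These results bound the dual information needed from each block. The problem that combines this information is still a nonconvex problem with $N$ terms, as it is in other nonconvex cutting plane schemes.

Several ideas come from earlier work. Finding cancelling groups of blocks by the Steinitz lemma and the pigeonhole principle is the method of Eisenbrand and Weismantel [9]. Brinkop et al. [5] give algorithms for explicitly described integer programs whose constraint violation is a small fraction of the largest coefficient. The two-block example in Proposition 3 follows the communication bounds of Calsamiglia [6] and of Nisan and Segal [16]. The curve in Lemma 3 is a quasi-helix in the sense of Kahane [12] (see also Assouad [2]). The use of averaging over incident points and lines in Lemma 5 was suggested by the smoothing estimates of Lafforgue [13].

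Section 2 sets up the problem and lists the known results that we use. Section 3 contains the main results. Section 4 derives duality gap estimates and a procedure for finding the multipliers. Section 5 concludes.

## 2 Notation, Terminology, and Basics

We write $x'y$ for the inner product, $u^+$ for the componentwise positive part, and $\mathbf 1$ for the vector of ones. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $m$. The value of $C$ may change between occurrences.

The primal problem is

$$\min\ \sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^N g_i(x_i)\le b,\quad x_i\in X_i. \tag{1}$$

The following assumption is in force throughout.

**Assumption 1** The sets $X_i$ are nonempty, the functions $f_i:X_i\to\mathbb R$ are bounded from below, the functions $g_i$ map $X_i$ into $[0,1]^m$, and $b\in[0,N]^m$.

No convexity, continuity, or compactness of the blocks is assumed. Let $p(u)$ be the optimal value of (1) with $b+u$ in place of $b$, and let $f^*=p(0)$. The ordinary dual function and the sharp augmented bound are

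$$d(\mu)=\inf_u\{p(u)+\mu'u\}\quad(\mu\ge0),$$

$$q(r)=\inf_u\{p(u)+r\|u^+\|_1\}=\inf_x\Big\{\sum_i f_i(x_i)+r\Big\|\Big(\sum_i g_i(x_i)-b\Big)^+\Big\|_1\Big\}\quad(r>0).$$

We put $d^*=\sup_{\mu\ge0}d(\mu)$.

**Definition 1** (*Decomposed Bound*) The perturbation function of block $i$ is
$$p_i(u)=\inf\{f_i(x)\mid x\in X_i,\ g_i(x)=u\},\qquad u\in[0,1]^m.$$
For functions $h_i:[0,1]^m\to[-\infty,\infty)$ with $h_i\le p_i$, the decomposed bound is

$$v(h_1,\dots,h_N)=\inf\Big\{\sum_i h_i(u_i)\ \Big|\ u_i\in[0,1]^m,\ \sum_i u_i\le b\Big\}.$$

Clearly $v(h_1,\dots,h_N)\le f^*$. We study two ways of choosing the functions $h_i$.

*Upper envelopes.* Let $\epsilon\in(0,1]$, and cover $[0,1]^m$ by finitely many boxes with sides at most $\epsilon$. We call these boxes *cells*. They may overlap. Our elementary functions are

$$u\mapsto\beta-\mu'u-\sigma_c(u), \tag{2}$$

where $\sigma_c$ is $0$ on the cell $c$ and $\infty$ elsewhere. For cubic cells, these are translates of the functions $\beta-\mu'u-\frac1t\sigma(tu)$ of [15], with $\sigma$ the indicator function of the unit cube. The function (2) belongs to the support set of $p_i$ (Rubinov [17]), that is, it lies below $p_i$, exactly when $\beta$ is at most

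$$q_{ic}(\mu)=\inf\{f_i(x)+\mu'g_i(x)\mid x\in X_i,\ g_i(x)\in c\}. \tag{3}$$

The subproblem (3) involves only one block.

**Definition 2** (*Assignment*) A cell is *usable* by block $i$ if it meets $g_i(X_i)$. An *assignment* $\alpha=(c_1,\dots,c_N)$ selects a usable cell for every block. We put
$$Q_\alpha(\mu)=\sum_i q_{ic_i}(\mu)-\mu'b,\qquad q_M=\min_\alpha\max_{\mu\in M}Q_\alpha(\mu),$$
where $M$ is a nonempty finite subset of $[0,r]^m$.

Each $Q_\alpha$ is finite and concave, and $q_M\le q(r)$. Let $h_i$ be the maximum of the functions (2) over all cells $c$ and all $\mu\in M$. Here we take $\beta=q_{ic}(\mu)$ for usable cells and a sufficiently large $\beta$ for the others. If $u_i\in c_i$ for an assignment $\alpha$ and $\sum_i u_i\le b$, then $\sum_i h_i(u_i)\ge Q_\alpha(\mu)$ for every $\mu\in M$. Hence

$$q_M\le v(h_1,\dots,h_N)\le f^*. \tag{4}$$

*Linear spaces.* Let $H$ be a finite-dimensional space of bounded Borel functions on $[0,1]^m$ that contains the affine functions. We define

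$$q_H=\sup\{v(h_1,\dots,h_N)\mid h_i\in H,\ h_i\le p_i\}.$$

Equivalently, $q_H$ is the supremum over $H^N$ of the concave function $\sum_i\inf(p_i-h_i)+v(h_1,\dots,h_N)$, with $v$ given by the same formula. We have $d^*\le q_H\le f^*$.

We use the following known results.

**Theorem 1** (*Shapley–Folkman* [19]) Let $A_1,\dots,A_N\subset\mathbb R^n$. Every point of $\sum_i\operatorname{conv}A_i$ can be written as $\sum_i y_i$ with $y_i\in\operatorname{conv}A_i$ for all $i$, and $y_i\in A_i$ for all but at most $n$ indices.

**Theorem 2** (*Steinitz Lemma* [10]) Finitely many vectors in $\mathbb R^m$ that have sum zero and norm at most 1, in any norm, can be ordered so that all partial sums have norm at most $m$.

**Theorem 3** (*Radon Transform* [14, Theorem II.5.1]) For a function $F$ on $\mathbb R^2$, let $R_\theta F(s)$ be its integral over the line $\theta'u=s$, where $\theta\in S^1$. Let $W^a$ denote the $L^2$ Sobolev space of order $a\in\mathbb R$. For smooth $F$ supported in a fixed disc, $\int_{S^1}\|R_\theta F\|^2_{W^{a+1/2}}\,d\theta$ is at most a constant multiple of $\|F\|^2_{W^a}$.

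We also use Sion's minimax theorem [18], for functions that are affine in each of two variables ranging over convex sets, one of them compact. Finally, we use a consequence of John's theorem (see [11]): a compact convex set of dimension $l\le m$ lies between $[-1,1]^l$ and $[-C,C]^l$ in suitable affine coordinates on its affine hull.

## 3 Main Results

The number of assignments can be exponential in $N$, and the slopes of $Q_\alpha$ can be of order $N$. Different assignments may therefore require different multipliers, each located with great precision. We first construct one convex set of multipliers that has the right scale for all assignments. Both positive results follow from it.

### 3.1 A Common Convex Set of Multipliers

**Proposition 1** Let the cells have sides at most $\epsilon\in(0,1]$, and let $\eta=\epsilon^{m+4}/4$. For every problem satisfying Assumption 1 and every $r>0$, there is a nonempty compact convex set $D\subset[0,r]^m$ such that

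$$(1-\eta)\max_{D}Q_\alpha+\eta\min_{D}Q_\alpha\ \ge\ q(r)-C\epsilon r\qquad\text{for all assignments }\alpha. \tag{5}$$

By scaling the costs and adding a constant to $f_1$, we assume in this subsection that $r=1$ and $q(1)=0$. Put

$$\Lambda=[0,1]^m,\qquad \gamma=m(m+1),\qquad \tau=\epsilon^{m+3}/2.$$

Let $K_{ic}$ be the convex hull of the points $(g_i(x),f_i(x))$ with $g_i(x)\in c$, and let $K_i=\operatorname{conv}\bigcup_cK_{ic}$. A *profile* is a vector $y=(y_1,\dots,y_N)$ with $y_i\in K_i$. It is *cellular* if each $y_i$ lies in one of the sets $K_{ic}$. We write $y_i=(g(y_i),f(y_i))$, and we put $g(y)=\sum_i g(y_i)$ and $f(y)=\sum_i f(y_i)$. The function

$$V(y)=f(y)+\|(g(y)-b)^+\|_1=\max_{\mu\in\Lambda}\{f(y)+\mu'(g(y)-b)\}$$

is convex.

**Lemma 1** We have $V(y)\ge-\gamma$ for every profile, and $V(y)\ge-\gamma\epsilon$ for every cellular profile.

**Proof.** Let $y$ be cellular. By Theorem 1, we can keep $\sum_i y_i$ and the cells fixed while making all but $m+1$ components of the form $(g_i(x),f_i(x))$. Each remaining component is a convex combination of such points from one cell. Replace it by the one of least cost. This does not increase $f(y)$, and in total it changes $g(y)$ by at most $\gamma\epsilon$ in the $\ell_1$ norm. The new profile has $V\ge q(1)=0$. For a general profile, use the whole cube in place of a cell. **Q.E.D.**

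By the minimax theorem, there is $\mu^*\in\Lambda$ such that $f(y)+(\mu^*)'(g(y)-b)\ge-\gamma$ for all profiles. In particular, $Q_\alpha(\mu^*)\ge-\gamma$ for all $\alpha$. Define the reduced costs

$$\rho_i(y_i)=f(y_i)+(\mu^*)'g(y_i)-\inf_{K_i}\big(f+(\mu^*)'g\big)\ \ge0.$$

For a set $J$ of blocks, put $\rho_J(y)=\sum_{i\in J}\rho_i(y_i)$, and let $\rho(y)$ be the sum over all blocks. Then

$$\rho(y)\le V(y)+\gamma,\qquad V(y)-V(z)\le\rho(y)-\rho(z)+\|g(y)-g(z)\|_1. \tag{6}$$

The second inequality holds because $u\mapsto\|u^+\|_1-(\mu^*)'u$ is 1-Lipschitz in the $\ell_1$ norm.

Two profiles $z,w$ are *linked* if $(z_i,w_i)\in\operatorname{conv}\bigcup_c(K_{ic}\times K_{ic})$ for every $i$. Thus linked profiles mix the cells with the same weights and differ only inside the cells. The next lemma says that if $z$ is linked to a reasonably good profile, then adding a small fraction of $z$ to a cellular profile cannot push $V$ much below zero.

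**Lemma 2** There is a constant $C_1$, depending only on $m$, such that for every cellular profile $y$ and all linked profiles $z,w$,

$$V\big((1-\tau)y+\tau z\big)+\epsilon V(w)\ge-C_1\epsilon. \tag{7}$$

**Proof.** Put $\bar y=(1-\tau)y+\tau z$. Since $V\ge-\gamma$, we may assume that $\epsilon$ is smaller than a constant depending on $m$. We may also assume that the left side of (7) is nonpositive. Then $V(\bar y)\le\gamma$ and $V(w)\le\gamma/\epsilon$. By (6) and $\rho(\bar y)\ge\rho(y)/2$,

$$\rho(y)\le4\gamma,\qquad\rho(w)\le2\gamma/\epsilon. \tag{8}$$

The quantities in (7) depend on $z$ and $w$ only through $\sum_i(z_i,w_i)$. By Theorem 1, we may therefore assume that $z_i$ and $w_i$ lie in a common set $K_{ic}$ for all $i$ in a set $I$ that omits at most $2m+2$ blocks. Put $n=|I|$ and $a_i=g(w_i)-g(y_i)$, and let $\bar a$ be the average of $a_i$ over $I$. If $n=0$, take $\bar a=0$; there are then no groups below and the corresponding sums are empty.

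*Step 1: Groups of blocks.* By Theorem 2, we can order $I$ so that the partial sums $s_0,\dots,s_n$ of the vectors $a_i-\bar a$ lie in $[-2m,2m]^m$. Partition this cube into $O(\epsilon^{-m})$ boxes with sides at most $\epsilon$.

Give block $i\in I$ the weight $1/n+\epsilon\rho_i(w_i)$. By (8), the total weight is at most $1+2\gamma$. Take a maximal initial run of weight at most $\epsilon^2$, set the next block aside, and repeat. This produces $O(\epsilon^{-2})$ runs and sets aside $O(\epsilon^{-2})$ blocks.

Within a run, start from the partial sum $s_j$ preceding its first block. Let $s_l$, $l\ge j$, be the last partial sum up to the end of the run that lies in the same box as $s_j$. The blocks in positions $j+1,\dots,l$, if there are any, form a *group*. If the run is not finished, set aside the block in position $l+1$ and repeat from $s_{l+1}$. No box is a starting box twice within a run.

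Consequently, the set $R$ of all blocks that belong to no group, including those outside $I$, satisfies

$$|R|=O(\epsilon^{-m-2}),\qquad\text{so that}\qquad\tau|R|=O(\epsilon). \tag{9}$$

Every group $J$ satisfies

$$\Big\|\sum_{i\in J}a_i-|J|\bar a\Big\|_\infty\le\epsilon,\qquad\frac{|J|}n\le\ep^2,\qquad\rho_J(w)\le\epsilon. \tag{10}$$

*Step 2: Selection of groups.* Associate with each group the vector

$$e_J=\Big(\sum_{i\in J}a_i,\ \sum_{i\in J}\big(g(z_i)-g(w_i)\big),\ \rho_J(w),\ \rho_J(z)\Big)\in\mathbb R^{2m+2}.$$

The polytope defined by $0\le t_J\le1$ and $\sum_Jt_Je_J=\tau\sum_Je_J$ is nonempty. Let $t$ be a vertex. At most $2m+2$ of its coordinates are fractional. Put

$$T=\{J\mid t_J>0\},\qquad\lambda_0=\sum_{J\in T}(1-t_J)\frac{|J|}n,\qquad\lambda=\frac{\lambda_0}{1-\tau}.$$

By (10), $0\le\lambda=O(\epsilon^2)$, so we may assume $\lambda\le1/2$. Define

$$\hat y_i=\begin{cases}w_i+(1-\lambda)t_J(z_i-w_i)&\text{if }i\in J\text{ for some }J\in T,\\ y_i&\text{otherwise.}\end{cases}$$

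The profile $\hat y$ is cellular.

*Step 3: Comparison.* We compare $\hat y$ with the profile

$$\tilde y=(1-\lambda)\bar y+\lambda w=y+(\tau+\lambda_0)(w-y)+(1-\lambda)\tau(z-w).$$

Using the definition of $t$, the relations (9) and (10), and $n\bar a=g(w)-g(y)+O(1)$, we obtain

$$\sum_{J\in T}\sum_{i\in J}a_i=\tau\sum_{i\notin R}a_i+\sum_{J\in T}(1-t_J)\sum_{i\in J}a_i=(\tau+\lambda_0)\big(g(w)-g(y)\big)+O(\epsilon).$$

Similarly,

$$\sum_Jt_J\sum_{i\in J}\big(g(z_i)-g(w_i)\big)=\tau\big(g(z)-g(w)\big)+O(\epsilon).$$

Hence $g(\hat y)=g(\tilde y)+O(\epsilon)$. Since the reduced costs are affine and nonnegative,

$$\rho(\hat y)\le\rho(y)+\tau\rho(w)+(2m+2)\epsilon+(1-\lambda)\tau\rho(z),$$

$$\rho(\tilde y)\ge(1-\tau-\lambda_0)\rho(y)+(1-\lambda)\tau\rho(z).$$

By (8), it follows that $\rho(\hat y)\le\rho(\tilde y)+O(\epsilon)$. Lemma 1, relation (6), and the convexity of $V$ now give

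$$-\gamma\epsilon\le V(\hat y)\le V(\tilde y)+O(\epsilon)\le(1-\lambda)V(\bar y)+\frac{\lambda\gamma}\epsilon+O(\epsilon).$$

Therefore $V(\bar y)\ge-C\epsilon$. Adding $\epsilon V(w)\ge-\gamma\epsilon$ proves (7). **Q.E.D.**

**Proof of Proposition 1.** Define the continuous concave function

$$G(\mu,\nu)=\min_\alpha\{\tau Q_\alpha(\mu)+\epsilon Q_\alpha(\nu)\}=\sum_i\min_c\{\tau q_{ic}(\mu)+\epsilon q_{ic}(\nu)\}-(\tau\mu+\epsilon\nu)'b \tag{11}$$

on $\Lambda\times\Lambda$. Since $q(1)=0$, we have $G\le0$. Also $G(\mu^*,\mu^*)\ge-2\gamma$.

Put $\Gamma_0=\max\{C_1,3\gamma\}$, and fix any $\Gamma\in[\Gamma_0,\Gamma_0+2\gamma+2]$. Let

$$E=\{(\mu,\nu)\in\Lambda\times\Lambda\mid G(\mu,\nu)\ge-\Gamma\},$$

and let $D$ be the convex hull of the union of the two projections of $E$ onto $\Lambda$.

Fix an assignment $\alpha=(c_1,\dots,c_N)$. The left side of (7) is the maximum over $(\mu,\nu)\in\Lambda\times\Lambda$ of a function that is affine in $(\mu,\nu)$ and affine in $(y,z,w)$. Apply the minimax theorem, with $y$ ranging over $\prod_iK_{ic_i}$ and $(z,w)$ over the linked pairs. We obtain $(\mu,\nu)\in\Lambda\times\Lambda$ such that

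$$(1-\tau)Q_\alpha(\mu)+G(\mu,\nu)\ge-C_1\epsilon. \tag{12}$$

If $(\mu,\nu)\in E$, then $Q_\alpha(\mu)\ge-2C_1\epsilon$, because $G\le0$. Otherwise, the segment from $(\mu^*,\mu^*)$ to $(\mu,\nu)$ contains a point where $G=-\Gamma$. The left side of (12) is concave and is at least $-\Gamma$ at both ends of the segment. Hence $Q_\alpha\ge0$ at the first component of that point, which lies in $D$. In either case,

$$A:=\max_DQ_\alpha\ge-2C_1\epsilon.$$

Every $(\mu,\nu)\in E$ satisfies $\tau Q_\alpha(\mu)+\epsilon Q_\alpha(\nu)\ge-\Gamma$, and both values of $Q_\alpha$ are at most $A$. Both are therefore at least $-(\Gamma+A^+)/\tau$. By concavity, this lower bound holds throughout $D$. Since $\eta=\epsilon\tau/2$,

$$(1-\eta)A+\eta\min_DQ_\alpha\ge(1-\eta)A-\frac\epsilon2(\Gamma+A^+)\ge-\Big(2C_1+\frac\Gamma2\Big)\epsilon.$$

**Q.E.D.**

### 3.2 Upper Envelopes of Elementary Functions

**Proposition 2** Let $\epsilon\in(0,1]$, and use the regular grid of $\lceil1/\epsilon\rceil^m$ cells. For every problem satisfying Assumption 1 and every $r>0$, there is a set $M\subset[0,r]^m$ with

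$$|M|\le C\epsilon^{-m(m+4)},\qquad q(r)-C\epsilon r\le q_M\le q(r).$$

Consequently, there are functions $h_i\le p_i$, each a maximum of at most $C\epsilon^{-m(m+5)}$ functions of the form (2), with the same pairs $(c,\mu)$ for all blocks, such that

$$q(r)-C\epsilon r\le v(h_1,\dots,h_N)\le f^*.$$

**Proof.** Take $D$ from Proposition 1, and choose coordinates on its affine hull in which $[-1,1]^l\subset D\subset[-C,C]^l$. Let $M=D\cap\eta\mathbb Z^l$ in these coordinates. Then $|M|\le C\eta^{-m}$.

Let $\mu_\alpha$ maximize $Q_\alpha$ over $D$. The set $(1-\eta)\mu_\alpha+\eta D$ lies in $D$ and contains a cube of side $2\eta$, so it meets $M$. By concavity,

$$\max_MQ_\alpha\ge(1-\eta)\max_DQ_\alpha+\eta\min_DQ_\alpha. \tag{13}$$

The result follows from (5) and (4). **Q.E.D.**

The dependence on $1/\epsilon$ cannot be less than polynomial, for any choice of concave elementary functions.

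**Proposition 3** For $0<\epsilon<1/4$, there is a problem satisfying Assumption 1, with $N=2$ and $q(1)=f^*$, that has the following property. If $h_1\le p_1$ is a maximum of $k$ concave functions, $h_2\le p_2$, and $v(h_1,h_2)\ge f^*-\epsilon$, then $k\ge(4\epsilon)^{-m}$.

**Proof.** Let $l=\lceil1/(4\epsilon)\rceil-1$, and let $\varphi(u)$ be half of the $\ell_\infty$ distance from $u$ to $l^{-1}\mathbb Z^m$. Take $X_i=[0,1]^m$, $g_i(u)=u$, $b=\mathbf 1$, and

$$f_1(u)=-\varphi(u)-\tfrac12\mathbf 1'u,\qquad f_2(u)=\varphi(u)-\tfrac12\mathbf 1'u.$$

The penalized objective with $r=1$ equals $-m/2+\varphi(u_2)-\varphi(u_1)+\frac12\|u_1+u_2-\mathbf 1\|_1$. Since $\varphi(\mathbf 1-u)=\varphi(u)$ and $\varphi$ is $\frac12$-Lipschitz, we have $q(1)=f^*=-m/2$.

Taking $u_2=\mathbf 1-u_1$ in the definition of $v$ shows that $h_1\ge f_1-\epsilon$ everywhere. If $k<(l+1)^m$, then one of the concave functions is at least $-\frac12\mathbf 1'u-\epsilon$ at two grid points, and hence on the segment between them. This segment contains a point where $\varphi=1/(4l)>\epsilon$, which contradicts $h_1\le f_1$. **Q.E.D.**

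### 3.3 Linear Spaces for One Constraint

The envelopes in Proposition 2 have breakpoints that depend on the block, so they do not lie in a fixed finite-dimensional space. For $m=1$, the following lemma lets us imitate a breakpoint at an arbitrary location within such a space. It is a version of Kahane's theorem [12], and we include a proof.

**Lemma 3** For every $\eta\in(0,1/2]$, there is a continuous map $\Phi:\mathbb R\to\mathbb R^k$, with $k\le C\eta^{-6/5}$, such that

$$(1-\eta)|u-a|\le\|\Phi(u)-\Phi(a)\|_2^2\le|u-a|\qquad\text{for all }u,a\in\mathbb R.$$

**Proof.** For an integer $n\ge2$, put $T=\lceil4\log n\rceil$, $\kappa=1/(nT)$, and $L=nT^2$. Define complex coordinates

$$\Phi_l(u)=\sqrt\kappa\sum_{j\in l+L\mathbb Z}e^{-j\kappa/2}\big(\exp(\mathrm i\,e^{j\kappa}u)-1\big),\qquad l=0,\dots,L-1.$$

The series converge absolutely and locally uniformly. Let $t=|u-a|>0$ and $y_j=j\kappa+\log t$. The term with index $j$ in $\Phi(u)-\Phi(a)$ has modulus $\sqrt{\kappa t}\,F(y_j)$, where

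$$F(y)=e^{-y/2}|\exp(\mathrm i\,e^y)-1|\le2e^{-|y|/2}.$$

The diagonal terms of $\|\Phi(u)-\Phi(a)\|_2^2/t$ add up to $\kappa\sum_jF(y_j)^2$. The function $F^2=2e^{-y}(1-\cos e^y)$ has integral $\pi$ and Lipschitz constant at most 6. Splitting the sum at $|y|=\log(1/\kappa)$ shows that it equals $\pi+O(\kappa\log(1/\kappa))=\pi+O(1/n)$.

Since $L\kappa=T$, the remaining terms have total modulus at most

$$\kappa\sum_j\sum_{s\ne0}F(y_j)F(y_j+sT)\le4\kappa\sum_je^{-|y_j|/4}\sum_{s\ne0}e^{-|s|T/4}=O(1/n).$$

Choose $n$ to be a large constant multiple of $1/\eta$, and rescale $\Phi$. The real dimension is $2L=O(n\log^2n)$. **Q.E.D.**

The diagonal part of $\|\Phi(u)-\Phi(a)\|_2^2$ is a multiple of $\sum_jr_j^{-1}\sigma(r_j(u-a))$, with $r_j=e^{j\kappa}$ and $\sigma=1-\cos$. It is thus a sum of scaled augmenting functions of the form used in [15], for a periodic nonconvex $\sigma$.

**Proposition 4** Let $m=1$ and $\epsilon\in(0,1]$. There is a space $H$ of continuous functions on $[0,1]$, containing the affine functions and of dimension at most $C\epsilon^{-7}$, such that

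$$q_H\ge q(r)-C\epsilon r$$

for every $N$, every problem satisfying Assumption 1, and every $r>0$.

**Proof.** Let $\{\chi_c\}$ be the piecewise linear hat functions on the grid of mesh $1/\lceil2/\epsilon\rceil$. They sum to 1, and we use their supports as cells. Let $\eta=\epsilon^5/4$, and take $\Phi$ from Lemma 3 with $\eta/2$ in place of $\eta$.

Let $H_0$ be spanned by $1$, $u$, $\|\Phi(u)\|_2^2$, and the coordinates of $\Phi(u)$. Let $H$ be spanned by the products $\chi_c\psi$ with $\psi\in H_0$. This space has the stated dimension and does not depend on the problem.

Given a problem and $r$, take $D$ from Proposition 1. Choose a finite set $M\subset D$ satisfying (13) with $\eta/2$ in place of $\eta$. For a usable cell $c$ of block $i$, put

$$\varphi_{ic}(u)=\max_{\mu\in M}\{q_{ic}(\mu)-\mu u\}.$$

Then $\varphi_{ic}\le p_i$ on $c$. Let $\ell_{ic}$ be the average of the two affine functions in this maximum that correspond to $\min M$ and $\max M$. These are the asymptotes of the convex piecewise linear function $\varphi_{ic}$, so

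$$\varphi_{ic}(u)=\ell_{ic}(u)+\sum_j\kappa_j|u-a_j|$$

for finitely many points $a_j$ and coefficients $\kappa_j\ge0$. Define

$$\psi_{ic}(u)=\ell_{ic}(u)+\sum_j\kappa_j\|\Phi(u)-\Phi(a_j)\|_2^2.$$

Expanding the squares shows that $\psi_{ic}\in H_0$, and Lemma 3 gives

$$\Big(1-\frac\eta2\Big)\varphi_{ic}+\frac\eta2\,\ell_{ic}\le\psi_{ic}\le\varphi_{ic}.$$

For an unusable cell, let $\psi_{ic}$ be a large constant. Then $h_i=\sum_c\chi_c\psi_{ic}$ belongs to $H$ and satisfies $h_i\le p_i$.

Let $\sum_iu_i\le b$. For each $i$, choose a cell $c_i$ containing $u_i$ with $h_i(u_i)\ge\psi_{ic_i}(u_i)$. If one of these cells is unusable, then $\sum_ih_i(u_i)\ge q(r)$, provided the constants are large enough. Otherwise, the cells form an assignment $\alpha$, and

$$\sum_ih_i(u_i)\ge\Big(1-\frac\eta2\Big)\max_MQ_\alpha+\frac\eta2\min_DQ_\alpha\ge(1-\eta)\max_DQ_\alpha+\eta\min_DQ_\alpha.$$

The last inequality uses $(1-\eta/2)^2\ge1-\eta$. The result follows from (5). **Q.E.D.**

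### 3.4 Linear Spaces for Several Constraints

We now show that both the restriction to $m=1$ and the use of rough functions in Proposition 4 are necessary.

**Proposition 5** Let $H$ be a finite-dimensional space of bounded Borel functions on $[0,1]^m$ that contains the affine functions. Assume that one of the following holds:

(a) $m\ge2$.

(b) $m=1$, and all functions of $H$ are differentiable at a common point of $(0,1)$.

Then there is a sequence of problems satisfying Assumption 1, with $N\to\infty$, along which

$$f^*=q(1)=\tfrac14,\qquad d^*=0,\qquad q_H\to0.$$

For example, condition (b) holds for spaces spanned by finitely many Lipschitz, monotone, or piecewise smooth functions.

We say that a function $h$ has a *kink* along the hyperplane $\theta'(u-a)=0$ if $h$ vanishes on that hyperplane and, for some $\zeta>0$,

$$h(u)\ge\zeta|\theta'(u-a)|\qquad\text{whenever }|\theta'(u-a)|\le\zeta.$$

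Both conditions are imposed only on the domain of $h$.

Fix a point $a\in(0,1)^m$ and a Euclidean unit vector $\theta$, and let $o=\frac12\mathbf 1$. For each $n$, consider the problem with blocks $0,\dots,n$ in which $g_i(u)=u$, $b=o+na$, and

$$\begin{aligned}X_0&=\{o+\theta/2,\ o-\theta/2\},&f_0(u)&=\tfrac12\mathbf 1'(b-u),\\ X_i&=[0,1]^m,&f_i(u)&=\tfrac12|\theta'(u-a)|-\tfrac12\mathbf 1'u\qquad(1\le i\le n).\end{aligned} \tag{14}$$

With $w=\sum_{i=0}^nu_i-b$, the penalized objective for $r=1$ is

$$\tfrac12\sum_{i\ge1}|\theta'(u_i-a)|+\tfrac12\|w\|_1.$$

It is at least $1/4$, because $\theta'w=\pm\frac12+\sum_{i\ge1}\theta'(u_i-a)$. For large $n$, this value is attained at the feasible point $u_0=o-\theta/2$, $u_i=a+\theta/(2n)$. Thus $f^*=q(1)=1/4$.

We have $d(\frac12\mathbf 1)=0$. For any multiplier, the values of the Lagrangian at the two points $(o\pm\theta/2,a,\dots,a)$ have average zero. Hence $d^*=0$.

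**Lemma 4** If $q_H$ does not tend to zero along the problems (14), then some function in $H$ has a kink along $\theta'(u-a)=0$.

**Proof.** There is $\zeta\in(0,1/4]$ such that, for infinitely many $n$, some functions $h_i\in H$ with $h_i\le p_i$ satisfy $v(h_0,\dots,h_n)\ge\zeta$. Put

$$h(u)=\frac1n\sum_{i=1}^nh_i(u)+\frac12\mathbf 1'u.$$

Then $h\in H$ and $h(u)\le\frac12|\theta'(u-a)|$. For a feasible point $(u_0,\dots,u_n)$ of (14), averaging over all permutations of $u_1,\dots,u_n$ gives

$$\zeta\le\sum_{i=1}^nh(u_i)+\frac12\mathbf 1'\Big(b-\sum_{i=0}^nu_i\Big). \tag{15}$$

Fix $u\in[0,1]^m$. Place $\lfloor n\min_ja_j-1/2\rfloor$ of the blocks $1,\dots,n$ at $u$ and the others at $0$. This point is feasible, and (15) bounds $h(u)$ from below by a constant independent of $u$ and of all large $n$. Since $H$ is finite-dimensional, the functions $h$ converge uniformly along a subsequence to some $\bar h\in H$.

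Next, put $s=\theta'(u-a)$, and let $\pm$ denote the sign of $s$, chosen arbitrarily if $s=0$. For an integer $k\ge1$, take $u_0=o\mp\theta/2$, place $k$ blocks at $u$, and place the other $n-k$ blocks at

$$a+\frac{\pm\theta/2-k(u-a)}{n-k}.$$

For large $n$, this point lies in the cube, and the contributions add up to $b$. Passing to the limit in (15), we obtain

$$\zeta\le k\bar h(u)+\tfrac12\big|\tfrac12-k|s|\big|.$$

If $s=0$, letting $k\to\infty$ gives $\bar h(u)\ge0$, and hence $\bar h(u)=0$. If $0<|s|\le\zeta$, the choice $k=\lfloor1/(2|s|)\rfloor$ gives $\bar h(u)\ge\zeta/(2k)\ge\zeta|s|$. **Q.E.D.**

By Lemma 3, a finite-dimensional space on the real line can have a kink at every point. The corresponding statement in the plane is false.

**Lemma 5** Let $H$ be a finite-dimensional space of bounded Borel functions on an open disc $\Omega\subset\mathbb R^2$. There is a line meeting $\Omega$ along which no function of $H$ has a kink.

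**Proof.** Take $\Omega$ to be the unit disc, and let the components of $\phi:\Omega\to\mathbb R^k$ span $H$. Write $l(\theta,s)=\{u\in\Omega\mid\theta'u=s\}$. We apply Theorem 3 twice, gaining half a derivative each time.

*Step 1: Averaging over the lines through a point.* For $|s|<1$, let $P(\theta,s)$ be the orthogonal projector onto the kernel of the matrix $\int_{l(\theta,s)}\phi\phi'$. Its range consists of the vectors $\psi$ such that $\psi'\phi=0$ almost everywhere on $l(\theta,s)$. Put $P=0$ for $|s|\ge1$. The function $P$ is bounded and Borel. Define the positive semidefinite matrices

$$A(u)=\int_{S^1}P(\theta,\theta'u)\,d\theta,\qquad u\in\mathbb R^2.$$

By Fubini's theorem, $\int_\Omega\phi'A\phi=0$. Hence

$$A(u)\phi(u)=0\qquad\text{for almost all }u\in\Omega. \tag{16}$$

For a smooth function $F$ supported in any fixed disc, we have $\int AF=\iint P\,R_\theta F\,ds\,d\theta$. By Theorem 3, the entries of this matrix are bounded by a multiple of $\|F\|_{W^{-1/2}}$. Thus the entries of $A$ are bounded and belong to $W^{1/2}_{\rm loc}$.

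*Step 2: Passing to the kernels.* Let $j$ be the essential maximum of the rank of $A$ on $\Omega$, and let $\Omega_0\subset\Omega$ be the set where the rank equals $j$. This set has positive measure. For almost all $u\in\Omega$, we can write

$$\det(A(u)-\lambda I)=(-\lambda)^{k-j}\pi_u(\lambda),\qquad\pi_u(\lambda)=\prod_{i=1}^j\big(\lambda_i(u)-\lambda\big),$$

where $\lambda_1(u),\dots,\lambda_j(u)$ are the $j$ largest eigenvalues of $A(u)$. The coefficients of $\pi_u$ are fixed polynomials in the entries of $A(u)$.

Let $\chi$ be a smooth function that is positive on $\Omega$ and zero elsewhere. Put $B(u)=\chi(u)\pi_u(A(u))$ on $\Omega$, and $B=0$ elsewhere. On $\Omega_0$, the matrix $B(u)$ is a positive multiple of the projector onto $\ker A(u)$. Almost everywhere outside $\Omega_0$, it is zero. In particular, $AB=0$ almost everywhere.

The bounded functions in $W^{1/2}_{\rm loc}$ form an algebra, as is seen from the seminorm whose square is $\iint|F(u)-F(w)|^2\|u-w\|^{-3}\,du\,dw$. Hence $B\in W^{1/2}(\mathbb R^2)$, and $B$ has compact support.

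*Step 3: Averaging over the points of a line.* Put

$$T(\theta,s)=\int_{l(\theta,s)}B,\qquad\bar\phi(\theta,s)=\int_{l(\theta,s)\cap\Omega_0}\phi.$$

By Theorem 3 and approximation, $T(\theta,\cdot)\in W^1(\mathbb R)$ for almost all $\theta$. Moreover, $\iint\operatorname{tr}(PT)=\int\operatorname{tr}(AB)=0$. Since $P$ and $T$ are positive semidefinite, $PT=0$ for almost all $(\theta,s)$.

By (16), the vector $\phi(u)$ lies in the range of $B(u)$ for almost all $u\in\Omega_0$. If $T(\theta,s)\psi=0$, then $B\psi=0$ almost everywhere on $l(\theta,s)$. For almost all lines, every such $\psi$ is therefore orthogonal to $\bar\phi(\theta,s)$. Hence $\bar\phi=T\xi$ almost everywhere, where $\xi$ is the measurable function obtained by applying the pseudoinverse of $T$ to $\bar\phi$.

*Step 4: Choice of the line.* Fix $\theta$ for which the conclusions of Step 3 hold for almost all $s$, and drop it from the notation. By Lusin's theorem, there is a compact set $S\subset(-1,1)$ of positive measure on which:

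- $PT=0$, $\bar\phi=T\xi$, and the restriction of $\xi$ is continuous;
- $T$ agrees with its absolutely continuous representative, which has a derivative $\dot T$ at every point of $S$;
- the length of $l(s)\cap\Omega_0$ is at least some $\omega>0$.

Let $s_0\in S$ be a density point of $S$. Suppose that $\psi'\phi$ has a kink along $l(s_0)$. Then $P(s_0)\psi=\psi$, so $\psi'T(s_0)=0$. For $s\in S$ close to $s_0$, we obtain

$$\zeta\omega|s-s_0|\le\psi'\bar\phi(s)=\psi'\big(T(s)-T(s_0)\big)\xi(s)=(s-s_0)\,\psi'\dot T(s_0)\xi(s_0)+o(|s-s_0|).$$

This is impossible, because $S$ accumulates at $s_0$ from both sides. **Q.E.D.**

**Proof of Proposition 5.** In case (b), let $a$ be the common point of differentiability. No function of $H$ has a kink at $a$.

In case (a), restrict $H$ to the disc of radius $1/2$ centered at $o$ and parallel to the first two coordinate axes. Take a line given by Lemma 5, a point $a$ of the disc on that line, and a unit normal $\theta$ to the line within the plane of the disc. A kink along the hyperplane $\theta'(u-a)=0$ would restrict to a kink along the line, so there is none.

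In both cases, Lemma 4 shows that $q_H\to0$ along the problems (14). **Q.E.D.**

## 4 Application to Constrained Optimization Duality

Suppose that $f^*$ is finite. Under Assumption 1, the function $p$ is nonincreasing and bounded from below. If it is also lower semicontinuous at $0$, then $q(r)\to f^*$ as $r\to\infty$, by Proposition 1 of [15]. The following result transfers the augmented bound to the decomposed bounds. Its second part shows that the penalty parameter need not conceal any dependence on $N$.

**Proposition 6** (*Duality Gap Estimates*) Let Assumption 1 hold, let $f^*$ be finite, and let $r,\delta>0$. There are functions $h_i\le p_i$, each a maximum of at most $C(1+r/\delta)^{m(m+5)}$ functions of the form (2), whose decomposed bound $v$ has the following properties:

(a) If $q(r)=f^*$, then $f^*-\delta\le v\le f^*$.

(b) If $r\ge\|\mu\|_\infty+(f^*-d(\mu))/\kappa$ for some $\mu\ge0$ and $\kappa>0$, then $p(\kappa\mathbf 1)-\delta\le v\le f^*$.

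For $m=1$, the same estimates hold for $q_H$, where the space $H$ depends only on $r/\delta$ and has dimension at most $C(1+r/\delta)^7$.

**Proof.** Apply Propositions 2 and 4 with $\epsilon=\min\{1,\delta/(Cr)\}$. Both bounds are then at least $q(r)-\delta$, which proves (a).

For (b), it suffices to show that $q(r)\ge p(\kappa\mathbf 1)$. If $\|u^+\|_1\le\kappa$, then $p(u)\ge p(\kappa\mathbf 1)$. Otherwise,

$$p(u)+r\|u^+\|_1\ge d(\mu)+(r-\|\mu\|_\infty)\|u^+\|_1\ge f^*\ge p(\kappa\mathbf 1).$$

**Q.E.D.**

We next show that the multipliers can be found by decomposition. In one *round*, a vector $\mu$ is sent to all blocks, and each block returns a minimizer of (3) for each of its usable cells. We count rounds, and we allow exact real arithmetic between them.

**Proposition 7** (*Finding the Multipliers*) In the setting of Proposition 2, assume that the infima (3) are attained for all usable cells. There is a deterministic procedure that uses

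$$O\big(\log(N+1)+\epsilon^{-m(m+4)}\big)$$

rounds and finds a set $M$ as in Proposition 2, together with the values $q_{ic}(\mu)$ for $\mu\in M$. Furthermore, one can select a returned minimizer $x_i$ for each block so that

$$\sum_if_i(x_i)+r\Big\|\Big(\sum_ig_i(x_i)-b\Big)^+\Big\|_1\le q(r)+C\epsilon r.$$

**Proof.** Scale the costs so that $r=1$. We use two properties of the ellipsoid method in fixed dimension [11, Chapters 3 and 4], valid for $L\ge2$. First, an $L$-Lipschitz concave function on the unit cube can be maximized to within 1 using $O(\log L)$ evaluations of values and supergradients. Second, let a convex body in the cube contain a ball of radius $1/L$. Then $O(\log L)$ separation queries yield an inscribed ellipsoid whose concentric dilation by a constant factor contains the body.

By (11), two rounds give a value and a supergradient of $G$. The values differ from the normalized ones of Section 3.1 by a fixed constant, which does not affect the following construction. The function $G$ is $CN$-Lipschitz. Find an attained value $\hat G$ within 1 of its maximum, and put

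$$E=\{(\mu,\nu)\in\Lambda\times\Lambda\mid G(\mu,\nu)\ge\hat G-\Gamma_0-1\}.$$

After normalization, $\max G\in[-2\gamma,0]$. Thus $E$ is one of the sets allowed in the proof of Proposition 1. It contains a ball of radius $1/(CN)$ near a maximizer of $G$.

Find an inscribed ellipsoid $E_0\subset E$ as above, and let $D_0$ be the convex hull of its two projections. Then $D_0\subset D\subset D_0+C(D_0-D_0)$. John's theorem, applied to $D_0$, gives coordinates in which $[-1,1]^m\subset D\subset[-C,C]^m$. Let $M$ consist of the points of $\eta\mathbb Z^m\cap[-C,C]^m$, in these coordinates, that belong to $\Lambda$. Relation (13) holds for this set. One more round for each $\mu\in M$ completes the procedure.

Finally, restrict each $X_i$ to the minimizers returned during the procedure. The restricted problem has the same usable cells, and all the answers remain valid for it. The procedure therefore gives the same $M$ and the same $q_M$. If $\hat q(r)$ is the augmented bound of the restricted problem, then

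$$\hat q(r)-C\epsilon r\le q_M\le q(r).$$

The value $\hat q(r)$ is attained because the restricted sets are finite. **Q.E.D.**

## 5 Conclusions

For separable problems with a fixed number of coupling constraints, costs bounded from below, and bounded block contributions, the sharp augmented bound can be recovered to accuracy $\epsilon r$ from subproblems on individual blocks. The number of elementary functions per block is polynomial in $1/\epsilon$ and independent of the number of blocks. If each block must instead use one function from a prescribed finite-dimensional space of bounded Borel functions, such uniformity is possible exactly when there is one coupling constraint. In that case, arbitrarily small errors require spaces with no common interior point of differentiability.

We have not determined the best exponent of $1/\epsilon$ for concave elementary functions. By Propositions 2 and 3, it lies between $m$ and $m(m+5)$. Our results also do not bound the work needed to evaluate the decomposed bound once the block subproblems have been solved.

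## References

[1] Ahmed S., Cabral F. G., and Freitas Paulo da Costa B., "Stochastic Lipschitz dynamic programming," *Mathematical Programming*, vol. 191, 2022.

[2] Assouad P., "Plongements lipschitziens dans $\mathbb R^n$," *Bulletin de la Société Mathématique de France*, vol. 111, 1983.

[3] Aubin J.-P. and Ekeland I., "Estimates of the duality gap in nonconvex optimization," *Mathematics of Operations Research*, vol. 1, 1976.

[4] Bi Y. and Tang A., "Duality gap estimation via a refined Shapley–Folkman lemma," *SIAM Journal on Optimization*, vol. 30, 2020.

[5] Brinkop H., Chen H., Chen L., Jansen K., and Zhang G., "Approximation algorithms for integer programming with resource augmentation," preprint, 2025.

[6] Calsamiglia X., "Decentralized resource allocation and increasing returns," *Journal of Economic Theory*, vol. 14, 1977.

[7] Cifuentes D., Dey S. S., and Xu J., "Lagrangian dual for integer optimization with zero duality gap that admits decomposition," preprint, 2024.

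[8] Dey S. S. and Xu J., "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley-Folkman perspective," arXiv:2601.19003, 2026.

[9] Eisenbrand F. and Weismantel R., "Proximity results and faster algorithms for integer programming using the Steinitz lemma," *ACM Transactions on Algorithms*, vol. 16, 2020.

[10] Grinberg V. S. and Sevast'yanov S. V., "Value of the Steinitz constant," *Functional Analysis and Its Applications*, vol. 14, 1980.

[11] Grötschel M., Lovász L., and Schrijver A., Geometric Algorithms and Combinatorial Optimization, Springer-Verlag, Berlin, 1988.

[12] Kahane J.-P., "Hélices et quasi-hélices," in Mathematical Analysis and Applications, Part B, Academic Press, New York, 1981.

[13] Lafforgue V., "Un renforcement de la propriété (T)," *Duke Mathematical Journal*, vol. 143, 2008.

[14] Natterer F., The Mathematics of Computerized Tomography, Teubner, Stuttgart, 1986.

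[15] Nedić A., Ozdaglar A., and Rubinov A., "Abstract convexity for nonconvex optimization duality," *Optimization*, vol. 56, 2007.

[16] Nisan N. and Segal I., "The communication requirements of efficient allocations and supporting prices," *Journal of Economic Theory*, vol. 129, 2006.

[17] Rubinov A. M., Abstract Convexity and Global Optimization, Kluwer, Dordrecht, 2000.

[18] Sion M., "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, 1958.

[19] Starr R. M., "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[20] Tind J. and Wolsey L. A., "An elementary survey of general duality theory in mathematical programming," *Mathematical Programming*, vol. 21, 1981.

[21] Udell M. and Boyd S., "Bounding duality gap for separable problems with linear constraints," *Computational Optimization and Applications*, vol. 64, 2016.

[22] Zhang P. and Jiang R., "Generalized dual decomposition," arXiv:2605.14273, 2026.

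[23] Zhang S. and Sun X. A., "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization," *Mathematical Programming*, vol. 196, 2022.
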